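# A SHORT PROOF OF THE CHARACTERISTIC METHOD FOR FULLY CONVEX BOLZA PROBLEMS OVER ARCS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Hermosilla and Wolenski that identifies the subgradients of the value function of a Fully Convex Bolza problem with the initial values of impulsive Hamiltonian trajectories. We assume that the primal and dual state constraints have closed graphs, that both problems have a Slater arc, and that the Hamiltonian is locally integrable in time in the interior of the constraints. The trajectories are limits of finite-dimensional saddle points. One telescoping inequality bounds their variation and yields both the Hamiltonian inclusion and the jump conditions. The theorem holds for every initial time before the horizon. At the horizon itself the statement needs an adjustment, which we also prove.

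**Key words.** Convex Bolza problems, Value functions, Method of characteristics, State constraints, Impulsive Hamiltonian systems.

**AMS subject classifications.** 49N15, 49N25, 49K15

## 1. Introduction

This paper deals with Fully Convex Bolza (FCB) problems, whose running cost is jointly convex in state and velocity and whose terminal cost is convex. Both costs may take the value $+\infty$, so constraints are included in the model.

The duality theory of these problems is due to Rockafellar [9], who later extended it to arcs of bounded variation in order to handle state constraints [11, 12]. Pennanen and Perkkiö [8] relaxed the continuity required of the constraints. For coercive problems without state constraints, Rockafellar and Wolenski [15] showed that subgradients of the value function are transported by the Hamiltonian system. Hermosilla and Wolenski [4, Theorem 3.8] removed both restrictions, under Slater and regularity conditions, and it is their theorem that we reprove.

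The proof in [4] first shows that the primal and dual value functions are conjugate and that both problems have minimizers. It then converts a pair of minimizers into a Hamiltonian trajectory. These steps depend on the duality and extremality theorems of [12], on weak-$\star$ lower semicontinuity of integral functionals of measures [8], and on a perturbation argument involving an auxiliary differential equation.

We use none of these results. Instead we construct, for each $\zeta\in\mathbb R^n$, a characteristic $(x,y)$ with $x(\tau)-y(\tau)=\zeta$. Integration by parts shows that every characteristic produces a subgradient. Since a subdifferential is monotone, it contains at most one pair $(\xi,\eta)$ with $\xi+\eta=\zeta$, so every subgradient is obtained in this way. The construction rests on the inequality

$$d\big[(x-a)\cdot(y-p)\big]\ \ge\ \big[H(t,a,y)-H(t,x,p)\big]\,dt, \tag{1.1}$$

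in which $H$ is the Hamiltonian and $a,p$ are constant vectors. Saddle points of a staggered discretization satisfy (1.1) exactly between grid points. The inequality bounds their variation, survives pointwise limits, and contains the whole impulsive Hamiltonian system.

Several ingredients are borrowed. Parametrizing a monotone graph by $\xi+\eta$ is Minty's idea [5]. Testing an evolution inclusion against constants recalls Bénilan's integral solutions [1]. Bounding the variation of a time-stepping scheme by means of an interior ball is familiar from Moreau's sweeping process; see [6]. The staggered scheme is the discrete Hamiltonian system of [13, 2], and a different approximation of impulsive FCB problems is studied in [3]. The weak duality inequality and the continuity of the constraints go back to [12], and we reprove what we need of them. Our contribution is to combine these ideas through (1.1).

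Our hypotheses are implied by those of [4]; in particular, the domains of the terminal costs may have empty interior. We also recover the companion result [4, Theorem 3.10]. The conjugacy theorem [4, Theorem 3.6] is neither used nor reproved. We take the initial time $\tau$ smaller than the horizon $T$ until section 6. There we show that the case $\tau=T$, which the wording of [4] allows, has to be reinterpreted, and we prove the resulting statement.

### 1.1. Notation and essentials

We write $\mathbb B(a,r)$ for a closed Euclidean ball. For a closed convex set $S$, the symbols $\delta_S$, $\sigma_S$ and $\mathcal N_S$ denote its indicator function, support function and normal cone. Thus $z\in\mathcal N_S(x)$ means that $x\in S$ and $z\cdot x=\sigma_S(z)$. Conjugates $\varphi^*$ and subdifferentials $\partial\varphi$ are those of convex analysis, and l.s.c. stands for lower semicontinuous. For a concave-convex function $h$, the relation $(-w,v)\in\partial h(x,y)$ means that $h(x,y)$ is finite, $w\in\partial[-h(\cdot,y)](x)$ and $v\in\partial[h(x,\cdot)](y)$.

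Fix $0\le\tau<T$. Let $\mathbf{BV}$ be the space of arcs $z:[\tau,T]\to\mathbb R^n$ of bounded variation. Their one-sided limits are $z^\pm(t)$, with the conventions $z^-(\tau)=z(\tau)$ and $z^+(T)=z(T)$. We decompose

$$dz=\dot z\,dt+\pi_z\,d\mu .$$

Here $\mu$ is a finite singular measure that dominates the singular parts of the arcs under discussion. Its choice is immaterial, since $\pi_z$ enters only through cones and positively homogeneous functions. We give $\mu$ unit atoms at $\tau$ and $T$, so that $\pi_z(\tau)$ and $\pi_z(T)$ are the jumps there.

Besides elementary convex analysis [10] and the usual measurability rules for normal integrands [14, Chapter 14], we use four classical facts.

- **Minimax theorem** [16]. A real function on a product of two nonempty compact convex sets has a saddle point if it is convex and l.s.c. in the first variable, and concave and upper semicontinuous in the second.
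- **Helly's theorem.** A sequence of arcs that is bounded uniformly and in variation has a subsequence converging at every point to an arc in $\mathbf{BV}$.
- **Product rule** [7]. For $x,y\in\mathbf{BV}$, we have $d(x\cdot y)=x^+\cdot dy+y^-\cdot dx=x^-\cdot dy+y^+\cdot dx$.
- **Sum rule** [10, Theorem 23.8]. If $\varphi$ is proper convex, $S$ is closed convex and $\operatorname{dom}\varphi$ meets $\operatorname{int}S$, then $\partial(\varphi+\delta_S)=\partial\varphi+\mathcal N_S$.

## 2. FCB problems

The data are a Lagrangian $L:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and a terminal cost $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$.

*Hypothesis 2.1.* The function $g$ is proper, convex and l.s.c. The epigraph of $L(t,\cdot,\cdot)$ is nonempty, closed and convex, and depends measurably on $t$.

The dual data and the Hamiltonian are

$$K(t,y,w)=\sup_{x,v}\{x\cdot w+y\cdot v-L(t,x,v)\},\qquad f(b)=g^*(-b),$$

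$$H(t,x,y)=\sup_v\{y\cdot v-L(t,x,v)\}.$$

The function $H(t,\cdot,\cdot)$ is concave-convex.

### 2.1. State constraints

We work directly with the closed constraint sets

$$X(t)=\operatorname{cl}\{x\mid L(t,x,\cdot)\not\equiv+\infty\},\qquad Y(t)=\operatorname{cl}\{y\mid K(t,y,\cdot)\not\equiv+\infty\},$$

and we put $\Omega=\{(t,a,p)\mid a\in\operatorname{int}X(t),\ p\in\operatorname{int}Y(t)\}$. Taking the closure of a convex set does not change its interior.

*Hypothesis 2.2.* The multifunctions $X$ and $Y$ have closed graphs.

*Hypothesis 2.3.* There are absolutely continuous arcs $\bar x,\bar y$ on $[0,T]$ such that $(t,\bar x(t),\bar y(t))\in\Omega$ for all $t$, the functions $L(t,\bar x,\dot{\bar x})$ and $K(t,\bar y,\dot{\bar y})$ are integrable, and $g(\bar x(T))$ and $f(\bar y(T))$ are finite.

*Hypothesis 2.4.* For each $(t_0,a,p)\in\Omega$, the function $H(\cdot,a,p)$ is integrable on a neighborhood of $t_0$ in $[0,T]$.

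These follow, in order, from Hypotheses 2.1, 2.2, 3.2 and 3.4 of [4]. For the second, recall that an upper semicontinuous multifunction with closed values has a closed graph. **All four hypotheses are assumed from now on.**

### 2.2. Extended problems and their value functions

The primal and dual costs of arcs in $\mathbf{BV}$ are

$$\mathcal C(x)=\int_\tau^TL(t,x,\dot x)\,dt+\int_{[\tau,T]}\sigma_{Y(t)}(\pi_x)\,d\mu+g(x(T)),$$

$$\mathcal D(y)=\int_\tau^TK(t,y,\dot y)\,dt+\int_{[\tau,T]}\sigma_{X(t)}(\pi_y)\,d\mu+f(y(T)).$$

The two support functions are the recession functions of $L$ and $K$ in the velocity variable, so these are the costs of [4]. Every integrand has an integrable minorant, because

$$L(t,x,v)\ge x\cdot\dot{\bar y}+\bar y\cdot v-K(t,\bar y,\dot{\bar y}),\qquad \sigma_{Y(t)}(v)\ge\bar y(t)\cdot v,$$

and symmetrically for the dual. Hence both costs take values in $\mathbb R\cup\{+\infty\}$. The value functions are

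$$\mathbf V_\tau(\xi)=\inf\{\mathcal C(x)\mid x(\tau)=\xi\in X(\tau),\ x(T)\in X(T)\},$$

$$\mathbb V_\tau(\xi)=\inf\{\mathcal C(x)\mid x(\tau)=\xi\},\qquad \mathbb W_\tau(\eta)=\inf\{\mathcal D(y)\mid y(\tau)=-\eta\}.$$

## 3. Main results

### 3.1. Weak duality

Given $x,y\in\mathbf{BV}$, let $(\hat x,\hat y)$ equal $(x^-,y^+)$ at $\tau$ and $(x^+,y^-)$ on $(\tau,T]$. The product rule gives

$$x(T)\cdot y(T)-x(\tau)\cdot y(\tau)=\int_\tau^T(x\cdot\dot y+y\cdot\dot x)\,dt+\int_{[\tau,T]}(\hat x\cdot\pi_y+\hat y\cdot\pi_x)\,d\mu. \tag{3.1}$$

**Proposition 3.1.** *If $x,y\in\mathbf{BV}$, $x(\tau)\in X(\tau)$ and $x(T)\in X(T)$, then $\mathcal C(x)+\mathcal D(y)\ge-x(\tau)\cdot y(\tau)$.*

*Proof.* We may suppose that both costs are finite. Then $x(t)\in X(t)$ and $y(t)\in Y(t)$ a.e. By Hypothesis 2.2 and the end-point conditions on $x$, we get $\hat x(t)\in X(t)$ and $\hat y(t)\in Y(t)$ for every $t$. Therefore

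$$\begin{gathered}
L(t,x,\dot x)+K(t,y,\dot y)\ge x\cdot\dot y+y\cdot\dot x,\qquad g(x(T))+f(y(T))\ge-x(T)\cdot y(T),\\
\sigma_{Y(t)}(\pi_x)\ge\hat y\cdot\pi_x,\qquad\sigma_{X(t)}(\pi_y)\ge\hat x\cdot\pi_y .
\end{gathered}\tag{3.2}$$

Integrate, add, and apply (3.1). ∎

### 3.2. The characteristic method

The following notion is [4, Definition 3.7].

**Definition 3.2.** *A pair $x,y\in\mathbf{BV}$ is a* Hamiltonian trajectory *on $[\tau,T]$ if*

1. *$(-\dot y(t),\dot x(t))\in\partial H(t,\cdot,\cdot)(x(t),y(t))$ for a.e. $t$;*
2. *$(x^+(t),y^+(t))\in X(t)\times Y(t)$ on $[\tau,T)$, and $(x^-(t),y^-(t))\in X(t)\times Y(t)$ on $(\tau,T]$;*
3. *for $\mu$-a.e. $t\in(\tau,T)$,*
$$\pi_x(t)\in\mathcal N_{Y(t)}(y^+(t))\cap\mathcal N_{Y(t)}(y^-(t)),\qquad \pi_y(t)\in\mathcal N_{X(t)}(x^+(t))\cap\mathcal N_{X(t)}(x^-(t)).$$

**Theorem 3.3.** *Assume Hypotheses 2.1–2.4, and let $\tau\in[0,T)$ and $\xi,\eta\in\mathbb R^n$. Then $\eta\in\partial\mathbf V_\tau(\xi)$ if and only if there are $x,y\in\mathbf{BV}$ such that*

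a) *$(x,y)$ is a Hamiltonian trajectory on $[\tau,T]$;*

b) *$(x(\tau),y(\tau))=(\xi,-\eta)$ and $-y(T)\in\partial g(x(T))$;*

c) *$\xi\in X(\tau)$ and $x(T)\in X(T)$;*

d) *$\pi_y(\tau)\in\mathcal N_{X(\tau)}(\xi)$ and $\pi_y(T)\in\mathcal N_{X(T)}(x(T))$;*

e) *$\pi_x(\tau)\in\mathcal N_{Y(\tau)}(y^+(\tau))$ and $\pi_x(T)\in\mathcal N_{Y(T)}(y^-(T))$.*

*These conditions are also equivalent to $\xi\in\partial\mathbb W_\tau(\eta)$.*

We call $(x,y)$ a *characteristic* if it satisfies a)–e) with $(\xi,\eta)=(x(\tau),-y(\tau))$. Exchanging the primal and dual problems gives the second form of the method.

**Theorem 3.4.** *Under the same assumptions, $\eta\in\partial\mathbb V_\tau(\xi)$ if and only if some $x,y\in\mathbf{BV}$ satisfy a), b) and*

c′) *$-\eta\in Y(\tau)$ and $y(T)\in Y(T)$;*

d′) *$\pi_x(\tau)\in\mathcal N_{Y(\tau)}(-\eta)$ and $\pi_x(T)\in\mathcal N_{Y(T)}(y(T))$;*

e′) *$\pi_y(\tau)\in\mathcal N_{X(\tau)}(x^+(\tau))$ and $\pi_y(T)\in\mathcal N_{X(T)}(x^-(T))$.*

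Both theorems are proved in section 5.

## 4. Existence of characteristics

### 4.1. The Hamiltonian

The first lemma collects standard finite-dimensional facts (compare [10, §§33–37]). In it $t$ is fixed and omitted.

**Lemma 4.1.**

(i) *If $L(x,\cdot)\equiv+\infty$, then $H(x,\cdot)\equiv-\infty$. Otherwise $H(x,\cdot)$ is proper, convex and l.s.c., and the closure of its domain is $Y$. In particular, $H$ is finite on $\operatorname{int}X\times\operatorname{int}Y$ and is finite nowhere outside $X\times Y$.*

(ii) *For $p\in\operatorname{int}Y$, the function $-H(\cdot,p)$ is proper, convex and l.s.c.*

(iii) *In the formulas*
$$L(x,v)=\sup_p\{p\cdot v-H(x,p)\},\qquad K(y,w)=\sup_a\{a\cdot w+H(a,y)\},$$
*one may restrict $p$ and $a$ to the rational points of $\operatorname{int}Y$ and $\operatorname{int}X$.*

(iv) *$(-w,v)\in\partial H(x,y)$ if and only if $L(x,v)+K(y,w)=x\cdot w+y\cdot v$.*

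*Proof.* (i) The recession function of a proper convex l.s.c. function is the support function of the domain of its conjugate [10, Theorem 13.3]. If $L(x,\cdot)$ is proper, its recession function is the restriction to $\{0\}\times\mathbb R^n$ of that of $L$. Hence $\operatorname{dom}H(x,\cdot)$ and $Y$ have the same support function.

(ii) Choose finitely many $(p_j,w_j)\in\operatorname{dom}K$ such that the convex hull of the $p_j$ contains a ball $\mathbb B(p,\varepsilon)$. The inequalities $L(x,v)\ge x\cdot w_j+p_j\cdot v-K(p_j,w_j)$ give
$$L(x,v)-p\cdot v\ge\varepsilon|v|-C(1+|x|).$$
The left side is thus l.s.c. and coercive in $v$, locally uniformly in $x$. Its infimum over $v$, which is $-H(x,p)$, is therefore proper and l.s.c.

(iii) The unrestricted formulas follow from biconjugation and the definition of $K$. Consider an extended-real-valued concave function whose domain has nonempty interior. On that interior it is continuous or identically $+\infty$, and its supremum is approached from the interior along segments. Now use (i) to identify the domains. The first formula is trivial if $L(x,\cdot)\equiv+\infty$.

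(iv) We always have $L(x,v)\ge y\cdot v-H(x,y)$ and $K(y,w)\ge x\cdot w+H(x,y)$. The stated identity holds exactly when $H(x,y)$ is finite and both inequalities are equalities. By (iii), these equalities are the two subgradient relations. ∎

**Lemma 4.2.** *The set $\Omega$ is open in $[0,T]\times\mathbb R^{2n}$. For each compact $S\subset\Omega$ there is an integrable $m:[0,T]\to[0,+\infty]$ such that, for all $(t,a,p)\in S$ and $x,y\in\mathbb R^n$,*

$$H(t,a,y)\ge-m(t)(1+|y|),\qquad H(t,x,p)\le m(t)(1+|x|). \tag{4.1}$$

*Proof.* Let $(t_0,a_0,p_0)\in\Omega$. Take closed cubes $A\subset\operatorname{int}X(t_0)$ and $P\subset\operatorname{int}Y(t_0)$ of side $2\rho$, centered at $a_0$ and $p_0$. Let $h(t)$ be the maximum of $|H(t,a,p)|$ as $a$ and $p$ run over the vertices and centers of these cubes. By Hypothesis 2.4, $h$ is integrable on a relatively open interval $I\ni t_0$. Whenever $h(t)<\infty$, Lemma 4.1(i) gives $A\times P\subset X(t)\times Y(t)$. By Hypothesis 2.2 this inclusion holds for all $t\in I$, so $\Omega$ is open.

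Suppose $h(t)<\infty$, and let $a$ be a vertex of $A$. Then $H(t,a,\cdot)\le h(t)$ on $P$, and $H(t,a,p_0)\ge-h(t)$. If $d=|y-p_0|>0$, we can write $p_0=(\rho y+dq)/(\rho+d)$ with $q\in P$. Convexity yields
$$H(t,a,y)\ge-h(t)\big(1+2|y-p_0|/\rho\big).$$
By concavity this extends to all $a\in A$. Exchanging the two variables gives $H(t,x,p)\le h(t)(1+2|x-a_0|/\rho)$ for all $p\in P$. A finite covering of $S$ completes the proof. ∎

### 4.2. A two-point problem

**Proposition 4.3.** *For every $\zeta\in\mathbb R^n$ there is a characteristic with $x(\tau)-y(\tau)=\zeta$.*

*Proof.* **Step 1: moving the Slater arcs to the origin.** Replace the data by

$$\tilde L(t,x,v)=L(t,\bar x+x,\dot{\bar x}+v)-\dot{\bar y}\cdot x-\bar y\cdot(\dot{\bar x}+v),\qquad\tilde g(a)=g(\bar x(T)+a)+\bar y(T)\cdot a .$$

The constraints become $X(t)-\bar x(t)$ and $Y(t)-\bar y(t)$, and

$$\begin{aligned}
\tilde H(t,x,y)&=H(t,\bar x+x,\bar y+y)+\dot{\bar y}\cdot x-\dot{\bar x}\cdot y,\\
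\tilde K(t,y,w)&=K(t,\bar y+y,\dot{\bar y}+w)-\dot{\bar x}\cdot y-\bar x\cdot(\dot{\bar y}+w).
\end{aligned}$$

Also $\tilde f(0)=f(\bar y(T))+\bar x(T)\cdot\bar y(T)$. The new data satisfy all the hypotheses with both Slater arcs equal to zero; for Hypothesis 2.4, use Lemma 4.2. Adding $(\bar x,\bar y)$ to a new characteristic gives an old one. Since $\zeta$ is arbitrary, we may assume $\bar x=\bar y=0$.

Now $g(0)$ and $f(0)$ are finite and $g\ge-f(0)$. Moreover, $H(t,0,y)\ge-L(t,0,0)$ and $H(t,x,0)\le K(t,0,0)$. By Lemma 4.2, there are $\varepsilon>0$ and an integrable $m\ge0$ such that $\mathbb B(0,2\varepsilon)\subset X(t)\cap Y(t)$ for all $t$ and, for all $x,y$,

$$H(t,0,y)-H(t,x,0)\ge-m(t), \tag{4.2}$$

$$H(t,a,y)-H(t,x,p)\ge-m(t)(1+|x|+|y|)\qquad\text{if }|a|,|p|\le\varepsilon . \tag{4.3}$$

**Step 2: a finite saddle point problem.** Let $N$ be a large power of $2$. Put $t_i=\tau+i(T-\tau)/N$ and $I_i=[t_{i-1},t_i]$. For $1\le i\le N$ define

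$$\begin{aligned}
A_i&=\{a\mid|a|\le N,\ \mathbb B(a,1/N)\subset X(t)\text{ for all }t\in I_i\},\\
P_i&=\{p\mid|p|\le N,\ \mathbb B(p,1/N)\subset Y(t)\text{ for all }t\in I_i\},
\end{aligned}$$

and let $A_{N+1}=\{a\in X(T)\mid|a|\le N,\ g(a)\le N\}$. All these sets are compact and convex. For large $N$, the set $A_{N+1}$ contains $0$ and the others contain $\mathbb B(0,\varepsilon)$.

Since $I_i\times A_i\times P_i$ is a compact subset of $\Omega$, Lemma 4.2 and dominated convergence show that
$$H_i(a,p)=\int_{I_i}H(t,a,p)\,dt$$
is finite, concave-convex and separately continuous on $A_i\times P_i$. By the minimax theorem, the function

$$\tfrac12|x_1-\zeta|^2+\sum_{i=1}^N\big[y_i\cdot(x_{i+1}-x_i)-H_i(x_i,y_i)\big]+g(x_{N+1})$$

has a saddle point, minimizing over $x_i\in A_i$ and maximizing over $y_i\in P_i$. Fix one, and set $y_0=x_1-\zeta$.

Optimality in $x_i$ and in $y_i$ gives, for $1\le i\le N$, $a\in A_i$ and $p\in P_i$,

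$$\begin{aligned}
(x_i-a)\cdot(y_i-y_{i-1})&\ge H_i(a,y_i)-H_i(x_i,y_i),\\
(x_{i+1}-x_i)\cdot(y_i-p)&\ge H_i(x_i,y_i)-H_i(x_i,p).
\end{aligned}$$

For $i=1$, the first line comes from comparing $x_1$ with $x_1+\theta(a-x_1)$ and letting $\theta\downarrow0$. Adding the two lines gives the discrete form of (1.1):

$$(x_{i+1}-a)\cdot(y_i-p)-(x_i-a)\cdot(y_{i-1}-p)\ \ge\ H_i(a,y_i)-H_i(x_i,p). \tag{4.4}$$

Optimality in $x_{N+1}$ gives

$$g(x_{N+1})+y_N\cdot x_{N+1}\le g(a)+y_N\cdot a\qquad\text{for all }a\in A_{N+1}. \tag{4.5}$$

**Step 3: a bound on the variation.** Write $z_i=(x_{i+1},y_i)$, $\phi_i=x_{i+1}\cdot y_i$ and $m_i=\int_{I_i}m\,dt$. Constants $C$ do not depend on $N$.

Take $a=p=0$. Then (4.5) gives $\phi_N\le g(0)+f(0)$, while (4.4) and (4.2) give $\phi_{i-1}\le\phi_i+m_i$. Hence $\phi_j\le C$ for all $j$. As $\phi_0=|x_1|^2-\zeta\cdot x_1$, both $z_0$ and $\phi_0$ are bounded.

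Next, choose the vector $(p,a)$ in (4.4) with length $\varepsilon$ and pointing along $z_i-z_{i-1}$. By (4.3),

$$\varepsilon|z_i-z_{i-1}|\le\phi_i-\phi_{i-1}+m_i\big(1+|z_{i-1}|+|z_i|\big).$$

Let $s_j=\sum_{i=1}^j|z_i-z_{i-1}|$. Summing, and using $\phi_j-\phi_0\le C$ and $|z_i|\le|z_0|+s_i$, we obtain
$$s_j\le C+C\sum_{i=1}^jm_is_i .$$
For large $N$ we have $Cm_j\le\frac12$ for all $j$, so the last term of the sum can be absorbed on the left. Induction then gives
$$s_j\le2C\prod_{i<j}(1+2Cm_i)\le2Ce^{2C\|m\|_{L^1}}.$$

**Step 4: the limit.** Define step arcs by

$$x^N=x_i\ \text{on }[t_{i-1},t_i),\quad x^N(T)=x_{N+1},\qquad y^N=y_i\ \text{on }(t_{i-1},t_i],\quad y^N(\tau)=y_0 .$$

They take the value $z_i$ at $t_i$ and the value $(x_i,y_i)$ inside $I_i$. By Step 3 and Helly's theorem, a subsequence converges everywhere to some $x,y\in\mathbf{BV}$. In the limit, $x(\tau)-y(\tau)=\zeta$, with $x(t)\in X(t)$ on $[\tau,T]$ and $y(t)\in Y(t)$ on $(\tau,T]$. This gives c) and, by Hypothesis 2.2, item 2 of Definition 3.2. From (4.5) and the lower semicontinuity of $g$ we get

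$$-y(T)\in\partial\big(g+\delta_{X(T)}\big)(x(T)). \tag{4.6}$$

Fix $a,p\in\mathbb R^n$, and consider the relatively open set $U=\{t\in[\tau,T]\mid(t,a,p)\in\Omega\}$. Let $r<s$ be points of some grid, hence of all later grids, with $[r,s]\subset U$. By compactness, for large $N$ we have $(a,p)\in A_i\times P_i$ whenever $I_i\subset[r,s]$. Summing (4.4) over these intervals gives

$$\Big[(x^N-a)\cdot(y^N-p)\Big]_r^s\ge\int_r^s\big[H(t,a,y^N)-H(t,x^N,p)\big]\,dt .$$

The integrands have a common integrable minorant by (4.1), and they are l.s.c. in $(x^N,y^N)$ by Lemma 4.1(i)–(ii). Fatou's lemma gives the same inequality for $(x,y)$. In particular, $H(t,a,y)-H(t,x,p)$ is locally integrable on $U$.

The grid points are dense and include $\tau$ and $T$, so the values of an arc at these points determine its differential measure. Consequently (1.1) holds on $U$ as an inequality between measures.

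**Step 5: reading off the Hamiltonian system.** Apply the product rule to (1.1) and separate the absolutely continuous and singular parts. On $U$ we find

$$\big[p\cdot\dot x-H(t,x,p)\big]+\big[a\cdot\dot y+H(t,a,y)\big]\le x\cdot\dot y+y\cdot\dot x\qquad\text{a.e.}, \tag{4.7}$$

$$(x^\pm-a)\cdot\pi_y+(y^\mp-p)\cdot\pi_x\ge0\qquad\mu\text{-a.e.} \tag{4.8}$$

After discarding countably many null sets, these hold at each remaining $t$ for all rational $a\in\operatorname{int}X(t)$ and $p\in\operatorname{int}Y(t)$ simultaneously.

Take the supremum over $a$ and $p$ in (4.7). Lemma 4.1(iii) gives $L(t,x,\dot x)+K(t,y,\dot y)\le x\cdot\dot y+y\cdot\dot x$, and the reverse inequality always holds. By Lemma 4.1(iv), this is item 1 of Definition 3.2.

By density, (4.8) extends to all $(a,p)\in X(t)\times Y(t)$. Whenever $(x^\pm,y^\mp)\in X(t)\times Y(t)$, we may take first $p=y^\mp$ and then $a=x^\pm$, which gives

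$$\pi_y\in\mathcal N_{X(t)}(x^\pm),\qquad\pi_x\in\mathcal N_{Y(t)}(y^\mp).$$

On $(\tau,T)$ both choices of sign are allowed, and we obtain item 3. Using $(x^-,y^+)$ at $\tau$ and $(x^+,y^-)$ at $T$, we obtain d) and e).

Only the terminal condition in b) remains. Since $0\in\operatorname{dom}g\cap\operatorname{int}X(T)$, the sum rule and (4.6) provide $\nu\in\mathcal N_{X(T)}(x(T))$ with $-y(T)-\nu\in\partial g(x(T))$. Replace the single value $y(T)$ by $y(T)+\nu$. This adds $\nu$ to $\pi_y(T)$, which stays in the convex cone $\mathcal N_{X(T)}(x(T))$, and it affects no other condition. The resulting pair is a characteristic. ∎

## 5. Proof of main results

### 5.1. Proof of Theorem 3.3

**5.1.1. Sufficiency part.** Suppose a)–e) hold. Then all four inequalities in (3.2) are equalities, almost everywhere for the relevant measure. This follows from Lemma 4.1(iv) for the first, from b) for the second, and from the normal cone conditions for the last two. By (3.1),
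$$\mathcal C(x)+\mathcal D(y)=\xi\cdot\eta,$$
and in particular both costs are finite. Proposition 3.1 now gives, for every $\xi'$,

$$\mathbf V_\tau(\xi')\ge\xi'\cdot\eta-\mathcal D(y)=\mathcal C(x)+\eta\cdot(\xi'-\xi).$$

By c), we also have $\mathbf V_\tau(\xi)\le\mathcal C(x)$. Hence $\mathbf V_\tau(\xi)=\mathcal C(x)$ and $\eta\in\partial\mathbf V_\tau(\xi)$.

Likewise $\mathbb W_\tau(\eta')\ge\xi\cdot\eta'-\mathcal C(x)=\mathcal D(y)+\xi\cdot(\eta'-\eta)$ for every $\eta'$. Hence $\mathbb W_\tau(\eta)=\mathcal D(y)$ and $\xi\in\partial\mathbb W_\tau(\eta)$.

**5.1.2. Necessity part.** Suppose that $\eta\in\partial\mathbf V_\tau(\xi)$ or that $\xi\in\partial\mathbb W_\tau(\eta)$. Let $(x,y)$ be a characteristic given by Proposition 4.3 for $\zeta=\xi+\eta$. Set $\xi'=x(\tau)$ and $\eta'=-y(\tau)$, so that $\xi'+\eta'=\xi+\eta$.

By the sufficiency part, $\eta'\in\partial\mathbf V_\tau(\xi')$ and $\xi'\in\partial\mathbb W_\tau(\eta')$. In either case, adding two subgradient inequalities yields

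$$0\le(\xi-\xi')\cdot(\eta-\eta')=-|\xi-\xi'|^2 .$$

Thus $(\xi',\eta')=(\xi,\eta)$, and $(x,y)$ satisfies a)–e). ∎

### 5.2. Proof of Theorem 3.4

Take $(K,f)$ as primal data; the corresponding dual data are $(L,g)$. By Lemma 4.1(ii), the new Hamiltonian at $(t,p,a)$ equals $-H(t,a,p)$ whenever $(t,a,p)\in\Omega$. Since $\Omega$ is open, Hypothesis 2.4 is preserved, and the other hypotheses are symmetric.

The Hamiltonian inclusion and the terminal condition are unchanged, because they express equality in the first two inequalities of (3.2). Conditions c)–e) become c′)–e′), and the role of $\mathbb W_\tau$ is played by $\mathbb V_\tau(-\,\cdot)$. The last assertion of Theorem 3.3, applied to the pair $(-\eta,-\xi)$, is the claim. ∎

## 6. An example and the case $\tau=T$

Consider the first example of [4, section 7], in which $n=1$,
$$L(t,x,v)=\delta_{[0,\infty)}(x)+\delta_{(-\infty,0]}(v),\qquad g(a)=\tfrac12(a+1)^2 .$$
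Here $K=L$ and $X(t)=Y(t)=[0,\infty)$, and the hypotheses hold with $\bar x=\bar y=1$. Conditions b) and c) force $y(T)\le-1$, whereas e) requires $y^+(\tau)\ge0$. For $\tau<T$, a terminal jump reconciles the two.

For $\tau=T$, the conventions give $y^+(\tau)=y(T)$, so no characteristic exists. Yet on $[0,\infty)$ the function $\mathbf V_T$ equals $\frac12$ if a jump is allowed at that single instant, and equals $g$ if it is not. In both cases $\partial\mathbf V_T(1)\neq\emptyset$. The literal statement therefore fails at $\tau=T$.

The remedy is to keep the two jumps of $y$ separate, with an intermediate value $q$ in the role of both $y^+(\tau)$ and $y^-(T)$. Write $X=X(T)$ and $Y=Y(T)$, and set

$$\mathbf V_T=\delta_X+\varphi,\qquad\varphi(\xi)=\inf_{a\in X}\{\sigma_Y(a-\xi)+g(a)\}.$$

With $x(T)=a$ and $y(T)=b$, conditions b)–e) become those of the next statement.

**Proposition 6.1.** *Under Hypotheses 2.1 and 2.3, $\eta\in\partial\mathbf V_T(\xi)$ if and only if there are $a,b,q\in\mathbb R^n$ with*

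$$-b\in\partial g(a),\qquad q+\eta\in\mathcal N_X(\xi),\qquad b-q\in\mathcal N_X(a),\qquad a-\xi\in\mathcal N_Y(q).$$

*Proof.* Since $\bar y(T)\in\operatorname{int}Y\cap\operatorname{dom}f$, there is $\varepsilon>0$ with
$$\sigma_Y(a-\xi)+g(a)\ge\varepsilon|a-\xi|-\bar y(T)\cdot\xi-f(\bar y(T)).$$
So the convex function $\varphi$ never equals $-\infty$, and its infimum is attained when finite. It is finite at $\bar x(T)\in\operatorname{int}X$, so the sum rule gives $\partial\mathbf V_T=\mathcal N_X+\partial\varphi$.

Next, $-q\in\partial\varphi(\xi)$ if and only if, for some $a$, the pair $(\xi,a)$ minimizes
$$\big[\sigma_Y(a-\xi)-q\cdot(a-\xi)\big]+\big[(g+\delta_X)(a)+q\cdot a\big].$$
The brackets depend on the independent variables $a-\xi$ and $a$. Minimality therefore means that $a-\xi\in\mathcal N_Y(q)$ and $-q\in\partial(g+\delta_X)(a)$. By the sum rule, the last set is $\partial g(a)+\mathcal N_X(a)$. ∎
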